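# Infinite-Horizon Stochastic Dynamic Programming in Discrete Time: A Pathwise Monotone Convergence Principle and the Limit of Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi and Yao proved that deterministic value iteration increases to the value function from any initial function that lies below the value function, is mapped upward, and satisfies a transversality condition along paths. We extend this principle to stochastic problems and max-min games with countably supported transitions and well-defined expected payoffs. The transversality condition remains pathwise. It must hold almost surely, and a certain set of ruin paths must carry zero penalty, as it does when it is empty. The expected discounted value of the initial function may diverge to $-\infty$ under the optimal policy. We also impose one-period conditions, which are automatic if chance and the opponent have finitely many options at each step. Under these conditions and an integrable upper bound, we give an exact formula for the limit of value iteration from any initial function that is mapped upward. A version of the principle holds for Borel Markov decision processes in which the maximal expected sum of positive returns is finite.

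*Keywords:* Dynamic programming, value iteration, transversality condition, stochastic game.

*AMS Subject Classifications:* 90C39; 90C40; 91A15; 60G40

## 1 Introduction

Value iteration is the basic algorithm of infinite-horizon dynamic programming. With unbounded returns the Bellman equation may have many solutions, so one needs to know which initial functions lead to the value function $v^*$. For deterministic problems, an order-theoretic answer was given in [1, 2] and generalized by Kamihigashi and Yao [3, Theorem 3.1]. Let $B$ be the (modified) Bellman operator and $\beta$ the discount factor. Their *monotone convergence principle* states that $B^n\underline v\uparrow v^*$ if $\underline v\le v^*$, $\underline v\le B\underline v$, and

$$\liminf_{t\to\infty}\beta^t\underline v(x_t)\ge0 \tag{1}$$

on every feasible path whose payoff exceeds $-\infty$. The necessity of related terminal conditions is studied in [4].

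For stochastic problems, the standard counterpart of (1) is $E\beta^t\underline v(x_t)\to0$. This condition underlies the verification arguments of [5, Theorem 9.2] and [6], and the convergence theorem of Bertsekas [7, Proposition 4.2]. The domination conditions of Yu and Bertsekas [8, Theorem 5.1] and Yu [9, Theorem 3.1] imply it for policies with finite payoff. Its abstract forms are regularity of a class of policies that attains the value [7, Proposition 3.2] and global stability of the policy operators [10]. See [11] for max-min problems with unbounded payoffs. Requiring (1) only almost surely is not enough, as doubling schemes show.

In this paper we show that the principle nevertheless has a pathwise form under uncertainty, even against an opponent. Call a possible path a *ruin path* if the accumulated return plus $\beta^t\underline v(x_t)$ tends to $-\infty$ on it. We attach to the set of ruin paths a penalty $\kappa$, which is a weighted Hausdorff measure. For countably supported transitions, and under the assumptions of Section 2, we prove the following.

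- The principle holds if (1) holds almost surely and $\kappa=0$ (Theorem 3.1). For $\beta>0$ this contains the theorem of [3].
- If the expected sum of positive returns is finite, it suffices that (1) hold on every possible path (Proposition 3.1). The usual expectation condition on the negative part of $\underline v$ is another special case.
- Under an integrable upper bound, the limit of value iteration from any $\underline v\le B\underline v$ is the value of a game in which $\kappa$ is deducted from the payoff (Theorem 3.2). No transversality condition is needed for this formula.

The gain over expectation conditions is strict. We give two stopping problems in which the returns and the process $\underline v(x_t)$ have the same law under the optimal policy, with $E\beta^t\underline v(x_t)\to-\infty$. Value iteration converges to $v^*$ in one and not in the other, and our conditions tell them apart.

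Several of our tools are classical. Stop rules that are finite on every path, and the splicing of policies in rounds, come from gambling theory [12, 13]. Sudderth's Fatou equation [14] relates stopped expectations to an expected upper limit, and $\kappa$ can be seen as a correction term for such an equation. Ramakrishnan and Sudderth [15] obtain optional sampling without uniform integrability for everywhere finite stopping times. Our Lemma 6.1 adapts the idea behind uniqueness theorems of de la Vallée Poussin type for Haar series and martingales [16, 17], using Ville's martingale that diverges on a null set [18]. To our knowledge, the resulting convergence principle and the formula for the limit are new.

Section 2 describes the model, and Section 3 states the main results. Section 4 discusses necessity and gives examples. Section 5 treats continuous shocks when there is no opponent. The main proofs are in Section 6.

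## 2 Dynamic Programming

We write $r^\pm=\max\{\pm r,0\}$ and use the conventions

$$\infty-\infty=-\infty,\qquad 0\cdot\infty=0,\qquad \inf\emptyset=\infty.$$

Thus $Ef=Ef^+-Ef^-$ is always defined, is monotone in $f$, and commutes with positive affine maps. Sums weighted by probabilities are read in the same way. We say that $Ef$ *exists* if $Ef^+$ or $Ef^-$ is finite.

Let $X$ be any set, and let $\beta>0$. At state $x$ the controller chooses $a$ from a nonempty set $A(x)$. An opponent then chooses $b$ from a nonempty set $N(x,a)$. The return is $u(x,a,b)\in[-\infty,\infty)$, and the next state is drawn from a probability $q(\cdot|x,a,b)$ with countable support. We say that there is *no opponent* if every $N(x,a)$ is a singleton.

A *history* of length $t$ is a feasible sequence $h=(x_0,a_0,b_0,\dots,x_t)$. A *policy* $\sigma$ chooses $a_t$ as a function of $h$. A *counterpolicy* $\tau$ chooses $b_t$ as a function of $(h,a_t)$. A *plan* is a triple $\pi=(x_0,\sigma,\tau)$.

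Given a plan, a history is *possible* if its probability $p(h)$ is positive. There are countably many such histories. An infinite path is *possible* if all its initial segments $h_t$ are possible; the path itself may have probability zero. Let $[h]$ be the set of possible paths beginning with $h$. Let $P$ be the probability on possible paths with $P([h])=p(h)$, and let $E$ be its expectation.

Fix $\mathrm L\in\{\liminf,\limsup\}$, and define

$$u_t=u(x_t,a_t,b_t),\qquad S_t=\sum_{s=0}^{t-1}\beta^su_s,\qquad U=\mathop{\mathrm L}_{t\to\infty}S_t,\qquad J(\pi)=EU.$$

The *value function* and the *Bellman operator* are

$$v^*(x)=\sup_\sigma\inf_\tau J(x,\sigma,\tau), \tag{2}$$

$$(Bv)(x)=\sup_{a\in A(x)}\inf_{b\in N(x,a)}H_v(x,a,b), \tag{3}$$

where $v:X\to[-\infty,\infty]$ and

$$H_v(x,a,b)=u(x,a,b)+\beta\sum_yq(y|x,a,b)v(y).$$

The operator $B$ preserves the pointwise order.

Fix an initial function $\underline v:X\to[-\infty,\infty]$. The next two assumptions are in force throughout, except in Section 5 and Subsection 6.5.

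**Assumption 2.1.** $EU$ exists for every plan.

**Assumption 2.2.** If $N(x,a)$ is infinite for some $a\in A(x)$, then $\underline v(x)>-\infty$.

**Lemma 2.1.** *We have $Bv^*\le v^*$.*

*Proof.* Fix $x$, $a$, and a real number $r<\inf_bH_{v^*}(x,a,b)$. For each $b$, the return $u(x,a,b)$ is real and $(v^*)^-$ is integrable under $q(\cdot|x,a,b)$. By monotone convergence there is $k$, depending on $b$, such that the numbers $r_y=\min\{v^*(y),k\}-1/k$ satisfy

$$u(x,a,b)+\beta\sum_yq(y|x,a,b)r_y\ge r.$$

On the support, $r_y$ is real and $r_y<v^*(y)$. Let $\sigma$ choose $a$ and, after observing $(b,y)$, follow a policy that guarantees $r_y$ from $y$. Against any $\tau$, the expectation $EU$ exists, so it can be computed by conditioning on $x_1$. This gives $EU\ge r$. Hence $v^*(x)\ge r$. □

Define

$$v_0=\underline v,\qquad v_{n+1}=\max\{v_n,Bv_n\}, \tag{4}$$

$$\underline v^*=\inf\{w:\ \underline v\le w,\ Bw\le w\}. \tag{5}$$

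If $\underline v\le B\underline v$, then $v_n=B^n\underline v$, so (4) is ordinary value iteration. To link (4) and (5) we use a one-period condition, which is imposed only where stated.

**Assumption 2.3.** Each $N(x,a)$ has a compact topology in which $u(x,a,\cdot)$ is lower semicontinuous and $q(y|x,a,\cdot)$ is continuous for every $y$. Moreover,

$$\inf_{F\subset X\text{ finite}}\ \sup_{b\in N(x,a)}\ \sum_{y\notin F}q(y|x,a,b)\,\underline v(y)^-=0. \tag{6}$$

Assumptions 2.2 and 2.3 hold for every $\underline v$ if all the sets $N(x,a)$ and all the supports are finite. With no opponent, they hold if $\underline v^-$ is integrable under each transition law.

**Lemma 2.2.** (i) *We have $\underline v\le\underline v^*$ and $B\underline v^*\le\underline v^*$. If $\underline v\le B\underline v$, then $\underline v^*$ is a fixed point of $B$.* (ii) *Under Assumption 2.3, $v_n\uparrow\underline v^*$ pointwise.*

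*Proof.* See Subsection 6.2. □

## 3 A Pathwise Monotone Convergence Principle

Fix a plan. A *process* is a function $Z$ from possible histories to $[-\infty,\infty]$, and we write $Z_t=Z(h_t)$. Its *ruin set* $R(Z)$ is the set of possible paths on which $Z_t\to-\infty$. A set $C$ of possible histories *covers* a set of paths if that set is contained in $\bigcup_{h\in C}[h]$. The *ruin penalty* of $Z$ is

$$\kappa(Z)=\sup_{\delta>0}\ \inf\Big\{\sum_{h\in C}p(h)Z(h)^-:\ C\text{ covers }R(Z),\ \sum_{h\in C}p(h)\le\delta\Big\}. \tag{7}$$

If $R(Z)$ is empty, then $\kappa(Z)=0$. The same holds if $R(Z)$ is countable and $\liminf_tp(h_t)Z_t^-=0$ on each of its paths. Indeed, the $i$th path can then be covered by one history with $Z(h)\le-1$ and $p(h)Z(h)^-\le\epsilon2^{-i}$.

Outside Subsection 6.1, $Z$ and $W$ denote the processes

$$Z_t=S_t+\beta^t\underline v(x_t),\qquad W_t=\beta^t\underline v(x_t)^-. \tag{8}$$

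**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\underline v\le v^*$. Suppose that every plan with $J(\pi)>-\infty$ satisfies*

$$\limsup_{t\to\infty}Z_t\ge U\quad\text{almost surely}, \tag{9}$$

$$\kappa(Z)=0. \tag{10}$$

*Then $\underline v^*(x)=v^*(x)=\inf_\tau\sup_\sigma J(x,\sigma,\tau)$ for all $x$. If Assumption 2.3 also holds, then $v_n\uparrow v^*$ pointwise; in particular, $B^n\underline v\uparrow v^*$ when $\underline v\le B\underline v$.*

*Proof.* See Subsection 6.4. □

To recover [3, Theorem 3.1] for $\beta>0$, take no opponent and let each action be the next state. At a state with no feasible successor, add a loop with return $-\infty$. Then $B$ is the modified Bellman operator of [3], and Assumptions 2.1–2.3 hold. Each plan has a single possible path. If its payoff exceeds $-\infty$, then (1) gives $\limsup_tZ_t\ge U>-\infty$. Thus (9) holds and the ruin set is empty. (For $\beta=0$ the problem is static.)

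Conditions (9) and (10) can often be checked from $\beta^t\underline v(x_t)$ alone.

**Proposition 3.1.** *Let $\pi$ be a plan with $J(\pi)>-\infty$ and $E\sum_t\beta^tu_t^+<\infty$. Then (9) and (10) hold if*

$$\liminf_{t\to\infty}W_t=0\ \text{ almost surely},\qquad\kappa(-W)=0. \tag{11}$$

*Each of the following implies (11):*

(a) *$\limsup_t\beta^t\underline v(x_t)$ is nonnegative almost surely and exceeds $-\infty$ on every possible path;*

(b) *$\liminf_tEW_t=0$.*

*Proof.* See Subsection 6.4. □

Condition (a) involves no moments of $\underline v$. For example, it holds if $\beta<1$ and every possible path returns infinitely often to a set on which $\underline v$ is bounded below. The return times may have arbitrarily heavy tails.

The next result describes $\underline v^*$ whether or not (9) and (10) hold. Define

$$\Phi(\pi)=E\Big[\limsup_{t\to\infty}Z_t\Big]-\kappa(Z). \tag{12}$$

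**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *For all $x$, we have $\underline v^*(x)\ge\inf_\tau\sup_\sigma\Phi(x,\sigma,\tau)$.*

(ii) *Suppose that $\underline v\le B\underline v$ and that*

$$E\sup_tZ_t^+<\infty\quad\text{for every plan}. \tag{13}$$

*Then for all $x$,*

$$\underline v^*(x)=\sup_\sigma\inf_\tau\Phi(x,\sigma,\tau)=\inf_\tau\sup_\sigma\Phi(x,\sigma,\tau). \tag{14}$$

*Under Assumption 2.3, this common value is $\lim_n(B^n\underline v)(x)$.*

*Proof.* See Subsection 6.3. □

In two standard classes of models, (14) separates the true payoff from the loss caused by the initial function.

**Corollary 3.1.** *Let Assumptions 2.1–2.3 hold, and let $\underline v\le B\underline v$. Suppose either that $\beta<1$ and $u,\underline v$ are bounded above, or that $u,\underline v\le0$. Put $\Delta=E[\liminf_tW_t]+\kappa(Z)$. Then*

$$\lim_n(B^n\underline v)(x)=\sup_\sigma\inf_\tau\,\{J(x,\sigma,\tau)-\Delta(x,\sigma,\tau)\}.$$

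*If there is no opponent and $v^*(x)>-\infty$, this limit equals $v^*(x)$ if and only if $J\to v^*(x)$ and $\Delta\to0$ along some sequence of policies.*

*Proof.* The processes $S$ and $Z$ are bounded above by a constant. On every path, $S_t\to U$ and $\beta^t\underline v(x_t)^+\to0$. Hence $\limsup_tZ_t=U-\liminf_tW_t$, so $\Phi=J-\Delta$. Now use Theorem 3.2(ii) and $\Delta\ge0$. □

## 4 Comments on the Conditions

We first show that (9) and (10) are necessary in a class of stopping problems. Let $Q$ be a Markov kernel on $X$ with countable supports and an absorbing state $e$. Let $g:X\to[0,\infty)$ satisfy $g(e)=0$ and $\sum_yQ(y|x)g(y)<\infty$ for all $x$.

There is no opponent. The controller either *continues*, receiving $0$ and moving according to $Q$, or *quits*, receiving $-g(x)$ and moving to $e$. Take $\underline v=-g$. Then $\underline v\le B\underline v\le v^*=0$, and Assumptions 2.1–2.3 hold.

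**Proposition 4.1.** *In this stopping problem, $B^n\underline v\uparrow v^*$ if and only if the policy of never quitting satisfies (9) and (10) from every initial state.*

*Proof.* Under this policy, $U=0$ and $Z=-W$. If (9) and (10) hold, then $\Phi=0$, so $\underline v^*\ge0$ by Theorem 3.2(i). Lemma 2.2 gives convergence.

Conversely, backward induction shows that $-(B^n\underline v)(x)$ is the minimum of $EW_\theta$ over stopping times $\theta\le n$ of the chain started at $x$. Suppose that this tends to zero for all $x$. By the Markov property, condition (b) of Lemma 6.2 below holds. Condition (a) of that lemma is (9)–(10). □

**Example 4.1.** Let $\lambda\ge1$. A crisis begins at date $0$ and lasts through date $k\ge0$ with probability $2^{-k-1}$. Afterwards the state is $e$. Quitting at date $j$ of the crisis costs $(2\lambda/\beta)^j$.

(a) *The length is not announced.* The crisis states are $j=0,1,\dots$, and $j$ moves to $j+1$ or $e$ with equal probabilities. This is the doubling example familiar from optimal stopping [19]. Since $\beta Qg=\lambda g$, we have $B\underline v=\underline v\ne v^*$, although (1) holds almost surely. If the controller starts at $0$ and never quits, the only ruin path is the endless crisis. On it $p(h_t)Z_t^-=\lambda^t$. For $\lambda=1$ this gives $\kappa(Z)=1$, which is exactly the error $v^*(0)-\underline v^*(0)$.

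(b) *The length is announced at date 1.* State $0$ moves to $e$ with probability $1/2$ and to $(1,k)$ with probability $2^{-k-1}$, $k\ge1$. State $(j,k)$ moves to $(j+1,k)$ if $j<k$, and to $e$ if $j=k$. Every possible path reaches $e$. Hence $B^n\underline v\uparrow v^*$ by Theorem 3.1 and Proposition 3.1(a).

From state $0$, under the optimal policy of never quitting, the process $\{(S_t,\underline v(x_t))\}$ has the same law in the two problems, and

$$E\beta^t\underline v(x_t)=-\lambda^t.$$

So convergence at a state cannot be decided from this law. In problem (b) with $\beta=1$, the expectation hypothesis of [7, Proposition 4.2] fails, and [8, Theorem 5.1] and [9, Theorem 3.1] admit only the initial function $v^*$ itself.

**Example 4.2.** Assumption 2.3 cannot simply be dropped. In Example 4.1(b), remove the option to quit, and let $\underline v(e)=0$ and $\underline v=-\infty$ elsewhere. All other hypotheses of Theorem 3.1 hold. Yet $v_n(0)=-\infty$ for every $n$, because $v_n(1,k)=-\infty$ for $k>n$.

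**Example 4.3.** The maximum in (4) matters when $\underline v\le B\underline v$ fails. Consider an uncontrolled chain with zero returns. State $j\ge0$ moves to $j+1$ or $j'$ with equal probabilities, and $j'$ moves to the absorbing state $e$. Let $\underline v(j')=-(2/\beta)^{j+1}$ and $\underline v=0$ elsewhere. Then (1) holds on every path, and $v_1=v^*=0$. However, $(B^n\underline v)(0)=-1$ for all $n\ge1$.

## 5 Continuous Shocks

In this section there is no opponent, and we use the Borel model of [9, 20].

**Assumption 5.1.** The state and action spaces are Borel spaces, and the graph of $A$ is analytic. The return $u$ is upper semianalytic, and $q$ is a Borel stochastic kernel. Policies are universally measurable. For every initial state, $\sup_\sigma E\sum_t\beta^tu_t^+<\infty$.

The sum in $H_v$ is now an integral. We use three facts from [9, Section 2.2, Theorems 2.1 and 2.2(a)]: the operator $B$ preserves upper semianalyticity; $Bv^*=v^*$; and the supremum defining $v^*$ can be restricted to nonrandomized policies. These facts are stated there for costs and $\beta=1$. To obtain our form, change signs, add the date $t$ to the state, and use the return $\beta^tu$.

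For each feasible $(x,a)$, fix a Borel set $\Gamma(x,a)$ with $q(\Gamma(x,a)|x,a)=1$, such as the support. Under a nonrandomized policy, call a path *possible* if $x_{t+1}\in\Gamma(x_t,a_t)$ for all $t$. A stopping time $\theta$ may take the value $\infty$, and $\{\theta=t\}$ must be a universally measurable condition on $(x_0,\dots,x_t)$.

**Theorem 5.1.** *Let Assumption 5.1 hold. Let $\underline v\le v^*$ be upper semianalytic, with $\int\underline v(y)^-q(dy|x,a)<\infty$ for all feasible $(x,a)$. Suppose that for every initial state and every nonrandomized policy with $J>-\infty$:*

(a) *$\liminf_tW_t=0$ almost surely;*

(b) *for each $\epsilon>0$ there is a stopping time $\theta$, finite on every possible path with $W_t\to\infty$, such that $E[1+W_\theta;\,\theta<\infty]\le\epsilon$.*

*Then the sequence (4) increases to $v^*$ pointwise.*

*Proof.* See Subsection 6.5. □

If (1) holds on every possible path, then (a) holds, and (b) holds with $\theta=\infty$.

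## 6 Proofs

### 6.1 Preliminary Results

Fix a plan. In this subsection all histories and paths are possible ones, and $Z$ and $W$ are arbitrary processes. A process $M$ is a *supermartingale* if

$$\sum_{h'}\frac{p(h')}{p(h)}M(h')\le M(h)\quad\text{for every }h, \tag{15}$$

where $h'$ ranges over the one-step extensions of $h$. No integrability is required.

Every null set has covers of arbitrarily small total probability. This follows from the Carathéodory construction of $P$, since an event depending on finitely many dates is a countable disjoint union of sets $[h]$.

**Lemma 6.1.** *If $M$ is a supermartingale and $M\ge Z$, then*

$$M_0\ge E\Big[\limsup_tZ_t\Big]-\kappa(Z).$$

*Proof.* Let $Y=\limsup_tZ_t$. We may assume that $EY^-$ and $\kappa(Z)$ are finite. Fix $c,\epsilon>0$. By (7), there is a cover $C$ of $R(Z)$ with

$$\sum_{h\in C}p(h)\big(c+Z(h)^-\big)\le\kappa(Z)+\epsilon.$$

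The function $f=(c-Y)^+$ is integrable. By Lévy's theorem, $E[f|h_t]\to f$ outside a null set $\Lambda$. For each $k\ge1$, choose a cover $C_k$ of $\Lambda$ with total probability at most $\epsilon2^{-k}$. Define

$$G=f+\sum_{h\in C}\big(c+Z(h)^-\big)1_{[h]}+\sum_{k\ge1}\sum_{h\in C_k}1_{[h]},\qquad K(h)=E[G|h].$$

Then $K$ is a real-valued nonnegative martingale, and

$$K_0\le Ef+\kappa(Z)+2\epsilon. \tag{16}$$

We claim that

$$\sup_t\,(Z_t+K_t)\ge c\quad\text{on every path}. \tag{17}$$

There are three cases.

- A path in $R(Z)$ passes through some $h\in C$. There $Z(h)>-\infty$ and $K(h)\ge c+Z(h)^-$.
- A path in $\Lambda\setminus R(Z)$ passes through a member of every $C_k$. Thus $K_t\to\infty$, while $Y>-\infty$.
- On any other path, $Y>-\infty$ and $\liminf_tK_t\ge f$. Thus $\limsup_t(Z_t+K_t)\ge Y+f\ge c$.

This proves (17).

Suppose that $M_0+K_0<c'$ for some real $c'<c$. If $M(h)+K(h)<c'$, then the same inequality holds at some one-step extension of $h$. Otherwise $M(h')\ge c'-K(h')$ for all $h'$, and (15) would give $M(h)\ge c'-K(h)$. By induction we obtain a path on which

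$$Z_t+K_t\le M_t+K_t<c'\quad\text{for all }t.$$

This contradicts (17). Hence $M_0+K_0\ge c$, and (16) yields

$$M_0\ge E\min\{Y,c\}-\kappa(Z)-2\epsilon.$$

Let $\epsilon\downarrow0$ and then $c\uparrow\infty$. □

The same proof applies to the tree of extensions of any history $h$, with probabilities conditioned on $[h]$. We count $h$ among its own extensions.

**Lemma 6.2.** *For a process $W\ge0$, the following are equivalent:*

(a) *$\liminf_tW_t=0$ almost surely, and $\kappa(-W)=0$.*

(b) *For every $h$ and $\epsilon>0$, the set $[h]$ has a cover $C$ by extensions of $h$ with $\sum_{g\in C}p(g)W(g)\le\epsilon$.*

*Suppose that these conditions hold and that $Z_t\ge-W_t-D$ for all $t$ on every path, where $D\ge0$ is integrable. Then $\kappa(Z)=0$.*

*Proof.* Assume (a). Let $m(h)$ be the infimum of $\sum_{g\in C}p(g)W(g)/p(h)$ over all covers $C$ of $[h]$ by extensions of $h$. Taking $C=\{h\}$ gives $m\le W$. Joining covers of the sets $[h']$ gives

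$$m(h)\le\sum_{h'}\frac{p(h')}{p(h)}m(h').$$

Thus $-m$ is a supermartingale with $-m\ge-W$.

Condition (a) passes to the tree of extensions of $h$. For the ruin penalty, note that a cover of $R(-W)$ with total probability below $p(h)$ contains no initial segment of $h$. Its members that extend $h$ therefore cover $R(-W)\cap[h]$. Lemma 6.1 on this tree gives $-m(h)\ge0$, which is (b).

Now assume (b). Given a set $C$ of histories and $\epsilon>0$, apply (b) to its $i$th member with tolerance $\epsilon2^{-i}$. From the union of the resulting covers, delete every history that properly extends another one. We obtain a *refinement* $C'$ for which the sets $[g]$, $g\in C'$, are disjoint, and

$$\bigcup_{g\in C'}[g]=\bigcup_{h\in C}[h],\qquad\sum_{g\in C'}p(g)W(g)\le\epsilon.$$

Refining the set of all histories of length $n$ gives $E\inf_{t\ge n}W_t\le\epsilon$. Since $n$ and $\epsilon$ are arbitrary, $\liminf_tW_t=0$ almost surely.

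For $Z$ as in the statement, it follows that $R(Z)$ is null. Refine a cover of $R(Z)$ with total probability at most $\delta$. The refinement also has total probability at most $\delta$, and

$$\sum_{g\in C'}p(g)Z(g)^-\le\epsilon+E\Big[D;\ \bigcup_{g\in C'}[g]\Big].$$

The right-hand side tends to zero with $\epsilon$ and $\delta$. Hence $\kappa(Z)=0$. Taking $Z=-W$ and $D=0$ completes the proof of (a). □

### 6.2 Proof of Lemma 2.2

(i) The set in (5) contains the constant $\infty$, and clearly $\underline v\le\underline v^*$. For each $w$ in that set, $B\underline v^*\le Bw\le w$. Hence $B\underline v^*\le\underline v^*$. If $\underline v\le B\underline v$, then $B\underline v^*$ also belongs to the set, so $\underline v^*\le B\underline v^*$.

(ii) By induction, $v_n\le\underline v^*$. Let $w=\lim_nv_n$. It suffices to prove that $Bv_n\uparrow Bw$, for then $Bw\le w$ and so $\underline v^*\le w$. Since suprema commute, we need only show that

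$$\inf_bH_{v_n}(b)\uparrow\inf_bH_w(b) \tag{18}$$

for fixed $(x,a)$, which we drop from the notation.

We may assume that the right-hand side exceeds $-\infty$. Then $u(b)$ is real for all $b$, and $w>-\infty$ on the union $X_0$ of the supports of the laws $q(\cdot|b)$. By (6), $\underline v=-\infty$ at only finitely many points of $X_0$. Hence $\phi=v_{n_0}^-$ is finite on $X_0$ for some $n_0$.

Since $\phi\le\underline v^-$, (6) shows that $b\mapsto\sum_yq(y|b)\phi(y)$ is a uniform limit of finite sums. It is therefore real and continuous. For $n\ge n_0$,

$$H_{v_n}(b)=u(b)+\beta\sum_{y\in X_0}q(y|b)\big(v_n(y)+\phi(y)\big)-\beta\sum_{y\in X_0}q(y|b)\phi(y).$$

The first sum has nonnegative lower semicontinuous terms. Thus $H_{v_n}$ is lower semicontinuous, and it increases to $H_w$ by monotone convergence. For real $r<\inf_bH_w(b)$, the open sets $\{H_{v_n}>r\}$ increase and cover $N(x,a)$. By compactness one of them equals $N(x,a)$. This proves (18). □

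### 6.3 Proof of Theorem 3.2

*Part (i).* Write $w=\underline v^*$, and let $\epsilon>0$. Let $\tau$ choose at date $t$ a response $b_t$ with

$$H_w(x_t,a_t,b_t)\le w(x_t)+\epsilon2^{-t-1}\beta^{-t}. \tag{19}$$

If $w(x_t)>-\infty$, such a response exists because $Bw\le w$. If $w(x_t)=-\infty$, then $N(x_t,a_t)$ is finite by Assumption 2.2, so the infimum $-\infty$ of $H_w(x_t,a_t,\cdot)$ is attained.

Fix any $x$ and $\sigma$, and put

$$M_t=S_t+\beta^tw(x_t)+\epsilon2^{-t}.$$

If $S_t$ or $u_t$ equals $-\infty$, then $M_{t+1}=-\infty$ at every one-step extension. Otherwise (19) gives (15). Thus $M$ is a supermartingale, and $M\ge Z$. Lemma 6.1 yields $\Phi(x,\sigma,\tau)\le w(x)+\epsilon$. Since $\tau$ does not depend on $\sigma$, part (i) follows.

*Part (ii).* By part (i) and Lemma 2.2, it remains to prove that $\underline v^*\le\sup_\sigma\inf_\tau\Phi$. We proceed in three steps.

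*Step 1: stop rules.* A *stop rule* for $(x,\sigma)$ is a set of histories of positive length that, for every $\tau$, contains an initial segment of every possible path. Let $\theta$ be the length of the first such segment. Define

$$\hat w(x)=\sup_{\sigma,\theta}\inf_\tau EZ_\theta.$$

Taking $\theta=1$ gives $\hat w\ge B\underline v\ge\underline v$.

We also have $B\hat w\le\hat w$, by the proof of Lemma 2.1. After the first transition to $y$, use a policy and a stop rule that guarantee $r_y<\hat w(y)$. The combined rule stops on every possible path. The expectation $EZ_\theta$ exists by (13), so it can be computed by conditioning on $x_1$. Therefore

$$\underline v\le\underline v^*\le\hat w. \tag{20}$$

*Step 2: a policy in rounds.* Fix $x$, a real number $r<\underline v^*(x)$, and $\epsilon>0$. We construct a policy $\sigma$ in rounds that end at dates $\theta_1<\theta_2<\cdots$. In round 1, use a policy and a stop rule that guarantee $EZ_{\theta_1}\ge r$.

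Suppose that round $k$ ends at a history $h$ of length $t$ with last state $y$, and that $Z(h)$ is real. Then $\underline v(y)$ is real. By (20), there are a policy and a stop rule from $y$ that guarantee $\underline v(y)-\epsilon2^{-k}\beta^{-t}$. Use them in round $k+1$. Writing $\xi_k=Z_{\theta_k}$, we have against every $\tau$

$$E\xi_1\ge r,\qquad E[\xi_{k+1}|h_{\theta_k}]\ge\xi_k-\epsilon2^{-k}. \tag{21}$$

By (13) and induction, each $\xi_k$ is integrable. So $Z$ is real at every possible history where a round ends, and the construction can always be continued. Every $\theta_k$ is finite on every possible path.

*Step 3: a bound on the ruin penalty.* Fix $\tau$, and let $Y=\limsup_tZ_t$. For $m\ge1$, let

$$\nu_m=\inf\{k:\xi_k\le-m\},\qquad d_m=E[\xi_{\nu_m}^-;\ \nu_m<\infty].$$

By (21), $\xi_k-\epsilon2^{1-k}$ is an integrable submartingale. Optional sampling at a bounded time gives $E\xi_{\min\{\nu_m,n\}}\ge r-\epsilon$. Let $n\to\infty$ and apply the reverse Fatou lemma, as (13) permits. We get

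$$d_m\le E[Y;\ \nu_m=\infty]-r+\epsilon. \tag{22}$$

It follows that

$$mP(\nu_m<\infty)\le d_m\le EY^+-r+\epsilon<\infty.$$

Hence the events $\{\nu_m=\infty\}$ increase to an event of probability one, and $E[Y;\nu_m=\infty]\to EY$.

Let $C_m$ be the set of histories at which round $\nu_m$ ends. The sets $[h]$, $h\in C_m$, partition $\{\nu_m<\infty\}$. Since all rounds end on every possible path, $C_m$ covers $R(Z)$. Its total probability tends to zero, and $\sum_{h\in C_m}p(h)Z(h)^-=d_m$. Thus (7) and (22) give

$$0\le\kappa(Z)\le\liminf_md_m\le EY-r+\epsilon<\infty.$$

So $\Phi(x,\sigma,\tau)\ge r-\epsilon$ for every $\tau$. Since $r$ and $\epsilon$ were arbitrary, (14) follows. □

### 6.4 Proofs of Theorem 3.1 and Proposition 3.1

*Theorem 3.1.* By (9) and (10), $J(\pi)\le\Phi(\pi)$ whenever $J(\pi)>-\infty$. The inequality is trivial for the remaining plans. Theorem 3.2(i) therefore gives

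$$\underline v^*(x)\ge\inf_\tau\sup_\sigma J(x,\sigma,\tau)\ge v^*(x).$$

On the other hand, $\underline v\le v^*$ and Lemma 2.1 imply $\underline v^*\le v^*$. The convergence statement follows from Lemma 2.2(ii). □

*Proposition 3.1.* Let $D_\pm=\sum_t\beta^tu_t^\pm$. Since $D_+$ is integrable, $S_t\to U=D_+-D_-$ almost surely. Since $J(\pi)>-\infty$, $D_-$ is integrable too. On every path,

$$Z_t\ge S_t-W_t\ge-D_--W_t.$$

Under (11), the first inequality gives (9), and Lemma 6.2 gives (10).

Condition (a) says that $\liminf_tW_t=0$ almost surely and that $R(-W)$ is empty. Hence it implies (11).

Under (b), Fatou's lemma gives $\liminf_tW_t=0$ almost surely. Choose dates $t_k\uparrow\infty$ with $\sum_kEW_{t_k}\le\epsilon$. Let $C$ consist of the possible histories $h$ that have one of these lengths and satisfy $W(h)\ge1$. Then $C$ covers $R(-W)$, and

$$\sum_{h\in C}p(h)\le\sum_{h\in C}p(h)W(h)\le\epsilon.$$

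Thus $\kappa(-W)=0$. □

### 6.5 Proof of Theorem 5.1

The functions $v_n$ and their limit $w$ are upper semianalytic. Since $Bv^*=v^*$, we have $w\le v^*$. Integrability of $\underline v^-$ and monotone convergence give $Bv_n\uparrow Bw$, so $Bw\le w$. Fix $x$ and a nonrandomized policy $\sigma$ with $J>-\infty$. It remains to show that $w(x)\ge J$.

For every history $h=(x_0,\dots,x_t)$, the policy and $q$ define a law $P_h$ on the paths beginning with $h$. If $G\ge0$ is universally measurable, then so is $K(h)=E_hG$. Moreover, $K(h_t)$ is a version of the conditional expectation of $G$, and

$$K(h)=\int K(h,y)\,q(dy|x_t,\sigma(h))\quad\text{for every }h; \tag{23}$$

see [20, Propositions 7.45 and 7.46].

As in Subsection 6.4, $D_+$ and $D_-$ are integrable. Fix $c\ge1$ and $\epsilon>0$, and put $f=D_-+(c-D_+)^+$. Outside a null set $\Lambda$, the sums $D_\pm$ are finite, $E_{h_t}f\to f$, and $\liminf_tW_t=0$.

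For each $k\ge1$, cover $\Lambda$ by countably many Borel events, each depending on finitely many dates, with total probability at most $\epsilon2^{-k}$. Stopping at the first date that completes one of these events gives a stopping time $\theta_k$. It is finite on $\Lambda$, and $P(\theta_k<\infty)\le\epsilon2^{-k}$. With $\theta$ from hypothesis (b), define

$$G=f+(c+W_\theta)1_{\{\theta<\infty\}}+\sum_k1_{\{\theta_k<\infty\}},\qquad K(h)=E_hG.$$

Then $K_0\le Ef+(c+1)\epsilon$. Since $D_-\ge S_t^-$, we also have at every history

$$K_t\ge S_t^-+(c+W_\theta)1_{\{\theta\le t\}}+\#\{k:\theta_k\le t\}. \tag{24}$$

Consider a possible path on which every $K_t$ is finite. Then every $S_t$ is real, and $\sup_t(Z_t+K_t)\ge c$ in each of the following cases.

- If $\theta<\infty$, then $Z_\theta+K_\theta\ge c$ by (24).
- If $\theta=\infty$ and the path is in $\Lambda$, then $S_t+K_t\to\infty$ by (24), while $\liminf_tW_t<\infty$.
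- If the path is outside $\Lambda$, then $\limsup_t(Z_t+K_t)\ge D_+-D_-+f\ge c$.

Let $M_t=S_t+\beta^tw(x_t)\ge Z_t$. Since $Bw\le w$, the supermartingale inequality holds for $M$ at every history. Suppose that $K(h)<\infty$ and $M(h)+K(h)<c'<c$. By (23), the states $y$ with $K(h,y)<\infty$ and $M(h,y)+K(h,y)<c'$ form a set of positive probability under $q(\cdot|x_t,\sigma(h))$. One of them lies in $\Gamma(x_t,\sigma(h))$.

If $M_0+K_0<c$, this argument produces a possible path on which every $K_t$ is finite and $\sup_t(Z_t+K_t)<c$, a contradiction. Hence

$$w(x)\ge c-K_0\ge E\min\{D_+,c\}-ED_--(c+1)\epsilon.$$

Letting $\epsilon\downarrow0$ and then $c\uparrow\infty$ gives $w(x)\ge J$. □
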